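# Universal aggregation of permutations from O(n log n) samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic problem for permutation data is to recover the center of the generating distribution. Irurozki and Clémençon proposed one algorithm for all distributions that are strongly unimodal under the Kendall, Cayley or Ulam distance. Their theorem gives no sample size, requires the distance as input and, as stated, fails on three items.

We give a polynomial-time algorithm for the same class that is not told the distance. For every fixed margin of unimodality, it recovers the center of a distribution on $n$ items with probability $1-\delta$ from $O(n\log(n/\delta))$ samples. No estimator achieves a smaller order, even for the Mallows model under the Ulam distance.

## 1 Introduction

Recovering a ranking from noisy copies is a classical problem in social choice and machine learning. For the Mallows model under the Kendall distance, logarithmically many samples suffice [7]. The most frequent ranking is consistent under much more general noise [8], but it is informative only once rankings repeat.

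Irurozki and Clémençon [14] sought an algorithm that is both general and efficient. They run a local search on the ranking depth of [12]. Their main result, Theorem 4, asserts that this search finds the center of any strongly unimodal distribution with high probability, provided it uses the right distance.

**Problem statement: recovering the center.** We observe $N$ independent samples from a distribution $P$ on $\mathfrak S_n$. It is strongly unimodal around $\sigma_0$, with margin $\theta$, for an unknown one of the three distances. The goal is to output $\sigma_0$.

**Contribution.** Theorem 3 corrects and strengthens the guarantee of [14]:

- Under the Ulam distance, $\mathrm{poly}(1/\theta)\,n\log(n/\delta)$ samples and polynomial time suffice for every strongly unimodal $P$. This is the main part of the work. We know of no earlier polynomial sample bound, even for the Mallows model.
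- One algorithm handles all three distances, without knowing which applies, with $O_\theta(n\log(n/\delta))$ samples.
- Every estimator needs $\Omega(\theta^{-2}n\log(n/\delta))$ samples, so the dependence on $n$ and $\delta$ is optimal.

## 2 Preliminaries

A permutation $\pi$ gives item $x$ the position $\pi(x)$. We also view it as the list of items ordered by position. The Kendall, Cayley and Ulam distances count, respectively, exchanges of adjacent items, exchanges of arbitrary items, and relocations of one item.

In proofs, items are labelled so that $\sigma_0$ is the identity. The Ulam distance from $\pi$ to $\sigma_0$ is then $n-L$, where $L$ is the length of a longest increasing subsequence (LIS).

Throughout, $n\ge2$, $0<\theta\le1$, $0<\delta\le1/4$, $\gamma=1-e^{-\theta}$ and $p=e^{-7/\theta}$. We write $a\lesssim b$ if $a\le(2/\theta)^Kb$ for an absolute constant $K$. A quantity is *large* if it exceeds $(2/\theta)^K$ for a sufficiently large absolute $K$.

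### 2.1 Ranking models

The following notion comes from [10] for the Kendall distance and from [14] for the other two.

**Definition 1** (STRONG UNIMODALITY AND MARGIN). *$P$ is strongly unimodal for $d$, with center $\sigma_0$, if whenever $d(\pi,\pi')=1$,*
$$d(\sigma_0,\pi')>d(\sigma_0,\pi)\iff P(\pi)>P(\pi').$$
*It has margin $\theta$ if $P(\pi)\ge e^\theta P(\pi')$ for all neighbours with $d(\sigma_0,\pi')>d(\sigma_0,\pi)$.*

Every strongly unimodal distribution has some positive margin. The Mallows model $P(\pi)\propto e^{-\theta d(\sigma_0,\pi)}$ has margin $\theta$.

In [14] the equivalence is printed with $\ge$ on the right. For Kendall and Cayley this is the same condition. For Ulam it cannot hold when $n\ge3$, because neighbours can be equidistant from $\sigma_0$. We therefore use the strict form, which gives such neighbours equal probability.

**Lemma 2.** *If $P$ is strongly unimodal for the Ulam distance with margin $\theta$, then $P(\pi)=w(L)$ for a function satisfying $w(\ell+1)\ge e^\theta w(\ell)$.*

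*Proof.* We show by induction on $n$ that relocations preserving $L=\ell$ take any list to $(n,n-1,\dots,\ell+1,1,2,\dots,\ell)$. If deleting $n$ leaves $L$ unchanged, move $n$ to the front and apply the induction hypothesis to the rest. Otherwise move $n$ to the end and apply it to the rest; then, if $\ell<n$, move item $\ell$ to the end and $n$ to the front.

So $P$ is constant on each level. The lists obtained for $\ell$ and $\ell+1$ are neighbours, which gives the inequality. □

We extend $w$ by $w(0)=0$ and $w(\ell+1)=e^\theta w(\ell)$ for $\ell\ge n$.

### 2.2 Aggregation problem

**The center need not be a median.** Give the lists $123,213,231,132,312,321$ the probabilities $.32,.30,.28,.05,.03,.02$. This distribution is strongly unimodal for Kendall, with center $123$. Yet item 2 precedes item 1 with probability $.6$, so $213$ has a smaller mean distance to the data than $123$. The local search of [14] therefore returns the center with probability tending to zero, and a different algorithm is needed.

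**Related guarantees.** Estimators for Mallows models with $L_\alpha$ distances are analysed in [2]. The Ulam median is NP-hard to approximate within some constant factor, even for four rankings [4]. The closest recovery result is in [9]: $O(\log n)$ samples suffice when each item is relocated with a small constant probability. Those samples share a subsequence of linear length with $\sigma_0$. In the Ulam–Mallows model with fixed $\theta$, the shared length is only of order $\sqrt n$.

### 2.3 Increasing subsequences

Under $\mathbb P$ and $\mathbb E$, the variables $U_1,U_2,\dots$ are independent and uniform on $[0,1]$. Let $L_m$ be the LIS length of the first $m$, and $L=L_n$. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

We use standard facts on the Robinson–Schensted correspondence [15, Chapter 7]. The shape $\lambda$ of $U_1,\dots,U_m$ has $\lambda_1=L_m$ and the Plancherel law $d_\lambda^2/m!$, where $d_\lambda$ counts standard tableaux. The shapes of the prefixes form the recording tableau, which is uniform given $\lambda$. A box in row $i$ is denoted $e_i$.

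For $\zeta>1$ put
$$s=\zeta+\zeta^{-1}-2,\qquad \Phi_\lambda=\sum_{i\ge1}\zeta^{\lambda_i-i+1},\qquad \Lambda_m(s)=\sum_i\binom mi\frac{s^i}{i!}.$$
Thus $\Lambda_m(s)$ is the expected sum of $s^{\text{length}}$ over all increasing subsequences. We have
$$(1-1/\zeta)\,\mathbb E\Phi_\lambda=\Lambda_m(s).\tag{1}$$
Indeed, let $m$ be Poisson with mean $t$. By [6, Theorem 2 and Proposition 2.9], an integer $\ell$ lies in $\{\lambda_i-i+1\}$ with probability $\sum_{j\ge\ell}J_j(2\sqrt t)^2$, where $J_j$ is the Bessel function. The Poisson average of the left side of (1) is therefore $\sum_\ell J_\ell(2\sqrt t)^2\zeta^\ell=\sum_i(ts)^i/i!^2$, by Neumann's addition formula. The right side has the same average, and comparing powers of $t$ gives (1).

Since $\zeta^{\lambda_1}\le\Phi_\lambda\le\zeta^{\lambda_1}/(1-1/\zeta)$,
$$\Lambda_m(s)\le\mathbb E\zeta^{L_m}\le\Lambda_m(s)/(1-1/\zeta).\tag{2}$$

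Set $\beta=\theta/2$, $q=e^\beta$ and
$$c_+=\tfrac2\beta\sinh\tfrac\beta2,\qquad c_-=\tfrac4\beta\sinh\tfrac\beta4,\qquad c=\tfrac{c_++c_-}2,\qquad \eta=\tfrac{c_+-c_-}2 .$$
Then $1<c_-<c_+<1.02$ and $\eta\ge\beta^2/64$.

Take $\zeta=q$ in (2), keep the term $i=\lfloor\sqrt{sm}\rfloor$, and use $i!\le e\,i^{i+1/2}e^{-i}$. For large $m$ this gives
$$\mathbb Eq^{L_m}\ge m^{-1/2}\exp(2\beta c_+\sqrt m-6).\tag{3}$$
If $B$ is an independent binomial variable with mean at most $\alpha\alpha'$, where $\alpha,\alpha'>0$, then $\mathbb E\Lambda_B(s)\le\sum_i(s\alpha\alpha')^i/i!^2\le e^{\sqrt s(\alpha+\alpha')}$. With $\zeta=e^{\beta/2}$, Markov's inequality gives, for real $x$,
$$\mathbb P\big(L_B\ge c_-(\alpha+\alpha')+x\big)\lesssim e^{-\beta x/2}.\tag{4}$$

We also use the van den Berg–Kesten–Reimer (BKR) inequality [3, Theorem 3]. For Borel events $A,A'\subseteq[0,1]^m$, the probability that disjoint sets of coordinates certify $A$ and $A'$ is at most $\mathbb P(A)\mathbb P(A')$.

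## 3 Contribution: Aggregation by tracking a longest increasing subsequence

We define one rule for each distance and then a procedure that selects among them. A rule whose output is undefined returns an arbitrary permutation.

The first two rules are elementary. Let $Y_{xy}$ be $1$ if $y$ immediately follows $x$, $-1$ if $x$ immediately follows $y$, and $0$ otherwise. The **Kendall rule** topologically sorts the edges $x\to y$ for which the sample mean of $Y_{xy}$ exceeds $\gamma p/2$. The **Cayley rule** gives each item its most frequent position.

The **Ulam rule** finds the items in order. Two consecutive items reveal their order only when both lie on every LIS, which can have probability of order $1/n$. The items already found predict, within $O(1/\sqrt n)$, where the LIS of each sample continues. Comparing two candidates only when both fall in that window keeps a constant share of the signal and reduces the variance to the order of the signal.

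**Algorithm 1: Ulam rule.** The parameters $n_*,R,1/\varepsilon\lesssim1$ depend only on $\theta$ and are fixed in the proofs. Put $\tau=\varepsilon/\sqrt n$.

1. If $n<n_*$, sort the items by mean position and stop.
2. For each sample $\pi$, draw $n$ uniform points in $[0,1]$ and let $U_x$ be the $\pi(x)$-th smallest.
3. For $k=0,\dots,n-1$, with $x_1,\dots,x_k$ already placed:
   - In each sample, let $\ell_i$ be the greatest length of an increasing subsequence of $U_{x_1},\dots,U_{x_i}$ ending at $U_{x_i}$, with $\ell_0=U_{x_0}=0$. Let $i^*$ maximize $\ell_i-c\sqrt n\,U_{x_i}$ over $0\le i\le k$. Put $t=U_{x_{i^*}}$ and $W=[t-R/\sqrt n,\,t+R/\sqrt n]$.
   - For unplaced $x,y$, let $\psi_x$ be the fraction of $W$ to the left of $U_x$, and let $X_{xy}=\operatorname{sign}(U_y-U_x)\mathbf 1\{U_x,U_y\in W\}$. Call their sample means $\hat\mu_x$ and $\hat S(x,y)$.
   - Put $\mathcal A=\{x:\hat\mu_x\le\min\hat\mu+\tau\}$ and $\mathcal B=\{x:\hat\mu_x\le\min\hat\mu+2\tau\}$. Abort if $|\mathcal B|>\sqrt n+1$.
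   - Let $x_{k+1}$ minimize $\max_{y\in\mathcal B}\hat S(y,x)$ over $x\in\mathcal A$.

For the selection, let $P_{xy}(a,b)=P\{\pi(x)=a,\pi(y)=b\}$ and
$$u(\sigma)=\min_{x\ne y}P_{xy}(\sigma(x),\sigma(y)),$$
$$v(\sigma)=\min_{\sigma(y)=\sigma(x)+1}\big[P_{xy}(\sigma(x),\sigma(y))-P_{xy}(\sigma(y),\sigma(x))\big].$$

**Algorithm 2: Aggregation without the distance.** Run the three rules on half of the data to get $\sigma_K,\sigma_C,\sigma_U$. Use the remaining $N'$ samples as follows, with hats denoting empirical versions.

1. If the most frequent permutation has frequency at least $1/5$, return it.
2. If $\hat u(\sigma_K)\ge p/2$, return the first of $\sigma_C,\sigma_K$ with $\hat v\ge\gamma p/8$, if there is one.
3. For each pair of items consecutive in $\sigma_U$, keep the samples in which exchanging the pair preserves the Ulam distance to $\sigma_U$. Score a kept sample $+1$ if the exchange increases the Cayley distance to $\sigma_C$, and $-1$ otherwise. If some pair keeps at least $N'/(4n)$ samples with mean score above $\theta/6$, return $\sigma_C$. Otherwise return $\sigma_U$.

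| Distance | Sufficient sample size |
|---|---|
| Kendall | $e^{K/\theta}\log(n/\delta)$ |
| Cayley | $K\theta^{-2}n\log(n/\delta)$ |
| Ulam | $(2/\theta)^Kn\log(n/\delta)$ |
| Unknown | $\big((2/\theta)^Kn+e^{K/\theta}\big)\log(n/\delta)$ |

**Table 1.** Sample sizes at margin $\theta$. The constant $K$ is absolute.

**Theorem 3** (OPTIMAL UNIVERSAL AGGREGATION). *Let $P$ be strongly unimodal with center $\sigma_0$ and margin $\theta$ for the Kendall, Cayley or Ulam distance.*

*(a) With the sample size in Table 1, the rule for that distance returns $\sigma_0$ with probability at least $1-\delta$.*

*(b) With the sample size in the last row, Algorithm 2 does so without knowing the distance. Its running time is given in Lemma 9.*

*(c) An estimator that succeeds with probability $1-\delta$ for every center of the Ulam–Mallows model with parameter $\theta$ needs*
$$N\ge\frac{n-1}{8\theta\sinh\theta}\log\frac{n-1}\delta .$$

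The main step is the next theorem. Write $\mu_x$ and $S(x,y)$ for the population means of $\psi_x$ and $X_{xy}$.

**Theorem 4** (SEPARATION OF THE NEXT ITEM). *In the Ulam case, suppose $n\ge n_*$ and $x_i=i$ for $i\le k$. There are $\varrho\ge1/n$, depending on $P$, and $1\le C\lesssim1$, depending only on $\theta$, such that for $k<x<y\le n$ and $k+2\le z\le\min(n,k+2+\sqrt n)$:*

*(i) $\mu_x\le\mu_y$ and $\mu_z-\mu_{z-1}\ge1/(Cn)$;*

*(ii) $S(z-1,z)\ge\gamma\varrho/8$;*

*(iii) $S(x,y)\ge-C\varrho(y-x)/\sqrt n$, and $X_{xy}=-1$ with probability at most $C\varrho$.*

### 3.1 Pairs on every longest subsequence

Let $\mathcal W$ be the set of functions $f:\{0,1,\dots\}\to[0,\infty)$ with $f(\ell+1)\ge qf(\ell)$. It is closed under forward shifts and under multiplication by nonnegative nondecreasing functions. Put
$$A_f=\mathbb Ef(L_{n-1}+1)\ge\mathbb Ef(L).$$

Let $E_z$ be the event that every LIS contains both $z-1$ and $z$. If $U_{z-1}<U_z$, exchanging these two values lowers $L$ by one on $E_z$ and preserves it otherwise. This holds because a subsequence using at most one of them survives the exchange, in either direction.

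**Lemma 5.** *Let $f\in\mathcal W$, $j\in\{1,2\}$ and $m\ge j$. Mark $j$ consecutive entries of $U_1,\dots,U_m$, and let $I$ be the event that they increase. On $I$, let $L^*$ be the greatest length of an increasing subsequence containing them. Then*
$$\mathbb E[f(L^*);I]\lesssim m^{-j}\,\mathbb E[L_m^jf(L_m)].$$

*Proof.* Let $\lambda$ be the shape of the entries that precede the marks and are smaller than them. Let $\nu$ be the shape of those that follow the marks and are larger. Then $L^*=\lambda_1+\nu_1+j$. Given the marked values and the two index sets, the shapes are independent and Plancherel distributed. By (1), the series $\sum_\ell\mathbb P(I,L^*=\ell)\zeta^\ell$ is bounded coefficientwise by
$$\zeta^j\,\mathbb E[\Phi_\lambda\Phi_\nu;I]=\frac{\zeta^j}{(1-1/\zeta)^2}\sum_i\binom{m-j}{i-j}\frac{s^{i-j}}{i!}=\frac{\zeta^j}{(1-1/\zeta)^2}\frac{(m-j)!}{m!}\Lambda_m^{(j)}(s).$$
The middle sum counts the increasing subsequences through the marks.

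Let $a_j(\ell)$ be the coefficient of $\zeta^\ell$ in $\Lambda_m^{(j)}(s)$. Let $\rho(\ell)$ be its coefficient in $\mathbb E\Phi$ for the shape of all $m$ entries, so that $\mathbb P(L_m=\ell)\le\rho(\ell)\le\mathbb P(L_m\ge\ell)$. By (1), $a_0(\ell)=\rho(\ell)-\rho(\ell+1)$, whence $|a_0(\ell)|\le\mathbb P(L_m\ge\ell)$. Applying $\zeta\,d/d\zeta$ gives
$$\ell\,a_j(\ell)=a_{j+1}(\ell-1)-a_{j+1}(\ell+1).\tag{5}$$
So $a_{j+1}(\ell-1)=\sum_{i\ge0}(\ell+2i)a_j(\ell+2i)$. Using this once or twice yields
$$|a_j(\ell-j)|\le\mathbb E[L_m^j(L_m-\ell+1)_+^j]\qquad(\ell\ge j).$$
Since $(1-1/\zeta)^{-2}=\sum_{i\ge0}(i+1)\zeta^{-i}$, it follows that
$$\mathbb P(I,L^*=\ell)\le2m^{-j}\,\mathbb E[L_m^j(L_m-\ell+1)_+^{j+2}].$$
Multiply by $f(\ell)$ and sum, using $f(\ell)\le q^{\ell-L_m}f(L_m)$ for $\ell\le L_m$. □

**Lemma 6.** *The probability $\mathbb P(E_z,L=\ell)$ does not depend on $z$. For $f\in\mathcal W$,*
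$$\mathbb E[f(L);E_z]\ge\frac{A_f}{4n}\qquad\text{and}\qquad\mathbb E[(L+\sqrt n)^2f(L)]\lesssim nA_f .$$

*Proof.* By the exchange property,
$$\mathbb P(E_z,L=\ell)=\mathbb P(U_{z-1}<U_z,L\ge\ell)-\mathbb P(U_{z-1}>U_z,L\ge\ell).$$
The standard tableaux of shape $\lambda$ with an ascent at $z-1$ are counted by the Kostka number $K_{\lambda,(1^{z-2},2,1^{n-z})}$. This does not depend on $z$, so we may take $z=n$.

*First inequality.* The event $E_n$ holds if the last two boxes are added to the first row. Hence
$$\mathbb E[f(L);E_n]\ge\frac1{n!}\sum_{\nu\vdash n-1,\ \nu_1>\nu_2}f(\nu_1+1)\,d_{\nu+e_1}d_{\nu-e_1}.$$
Put $m=n-1$ and $l_i=\nu_i+m-i$ for $i\le m$. The formula $d_\nu=m!\prod_{i<j}(l_i-l_j)/\prod_il_i!$ gives
$$\frac{d_{\nu+e_1}d_{\nu-e_1}}{d_\nu^2}=\frac{m+1}m\cdot\frac{l_1}{l_1+1}\prod_{i\ge2}\Big(1-\frac1{(l_1-l_i)^2}\Big)\ge\frac12,$$
because $l_1\ge m$ and the $l_1-l_i$ are distinct integers at least 2.

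It remains to show that shapes with $\nu_1>\nu_2$ carry at least half of $A_f$. If $\nu_1=\nu_2$, let $j\ge2$ be the last row of length $\nu_1$, and map $\nu$ to $\nu+e_1-e_j$. This map is injective, lengthens the first row, and lands in the shapes whose first two rows differ.

The map also does not decrease $d_\nu$. Let $h_{a,b}$ be the hook lengths of $\nu-e_j$. Adding $e_j$, or adding $e_1$, multiplies their product by
$$j\prod_{b<\nu_1}(1+1/h_{j,b})\qquad\text{or}\qquad\frac j{j-1}\prod_{b<\nu_1}(1+1/h_{1,b}),$$
respectively. The second is at most the first because $h_{1,b}\ge h_{j,b}$.

*Second inequality.* Let $\kappa$ be the content (column minus row) of the $n$-th box. Adding this box increases $\Phi$ by $(\zeta-1)\zeta^\kappa$. By (1), $s\,\mathbb E\zeta^\kappa=\Lambda_n-\Lambda_{n-1}=s\Lambda_n'/n$. Thus $a_1(\ell)=n\mathbb P(\kappa=\ell)$ in the notation of Lemma 5 with $m=n$. Summing (5) with $j=0$ over all indices from $\ell\ge1$ upward gives
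$$n\,\mathbb P(\kappa\in\{\ell-1,\ell\})=\ell\rho(\ell)+\sum_{i>\ell}\rho(i)\ge\ell\,\mathbb P(L=\ell).$$

Put $V=\mathbb E[L^2f(L)]$. If the last box of $\lambda$ is in row $i$, then $\kappa+1\le\lambda_1-i+1$. The Cauchy–Schwarz argument of Vershik and Kerov [16] now gives
$$V\le2n\sum_{i\ge1}q^{1-i}\sum_{\lambda\vdash n}\lambda_1f(\lambda_1)\frac{d_\lambda d_{\lambda-e_i}}{n!}\le\frac{2n}{1-1/q}\sqrt V\sqrt{A_f/n},$$
where $d_{\lambda-e_i}=0$ if $\lambda-e_i$ is not a shape. So $V\lesssim nA_f$. Also $n\mathbb Ef(L)\le nA_f$. □

### 3.2 The past locates the subsequence

Optimal paths conditioned to be unusually long are known to stay close to the diagonal in related models [5, 11]. We need a finer location, computed from the placed items alone and valid for every $f\in\mathcal W$.

The next lemma says that a stretch on which the subsequence gains few items can be replaced by a much better one. It uses Hammersley's concatenation of diagonal boxes [13].

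**Lemma 7.** *Let $g\in\mathcal W$ and $0<\omega<1$. Let $m,j,H\ge0$ be integers, and put $D=(n-m)/\sqrt n+\omega\sqrt n$. Assume*
$$m+j+H\le n,\qquad j\le\sqrt n,\qquad H\le(c+\eta/2)D+2.$$
*Let $B\sim\mathrm{Bin}(m,1-\omega)$, and let $M$ be the LIS length of an independent sequence of $\mathrm{Bin}(j,\omega)$ uniform variables. If $n$ and $D$ are large, then*
$$\mathbb Eg(L_B+M+H)\le9e^{-\beta\eta D/5}\,\mathbb Eg(L).$$

*Proof.* Put
$$\bar D=\sqrt n-D/2\ge0,\quad \xi=\eta D/16,\quad n_0=\lfloor(\bar D+\xi)^2\rfloor,\quad n_2=\lfloor(D/2-2\xi)^2\rfloor.$$
By the inequality of arithmetic and geometric means, $\mathbb EB\le\bar D^2$.

*The event $B\le n_0$.* A box is a block of consecutive items together with an interval of values. Take three boxes:

- For $i=0,2$, box $i$ has $\lceil\sqrt{nn_i}\rceil$ items, and its width, at most $\sqrt{n_i/n}$, is chosen so that its expected number of points is $n_i$.
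- Box 1 has $Jj$ items and width $2\omega/J$, where $J=\lceil\sqrt D\rceil$.

The total number of items divided by $\sqrt n$, and the total width multiplied by $\sqrt n$, are both at most $\sqrt n-\xi+2\sqrt D+3\le\sqrt n$. So the boxes fit one after another along the diagonal. Then $L$ is at least the sum of their LIS lengths, which are independent.

A binomial variable with integer mean is at least its mean with probability at least $1/2$. This applies to boxes 0 and 2. In box 1, every upper tail probability of the number of points is at least half that of $\mathrm{Bin}(j,\omega)$. For $\omega\le1/2$, this holds because each group of $J$ items contributes a point with probability at least $1-e^{-2\omega}\ge\omega$. For $\omega>1/2$, there are at least $j$ points with probability at least $1/2$.

With independent summands, we obtain
$$8\,\mathbb Eg(L)\ge\mathbb Eg(L_{n_0}+M+L'_{n_2})\ge\mathbb Eg(L_{n_0}+M+H)\,\big(q^{-H}\mathbb Eq^{L_{n_2}}-1\big).$$
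By (3), $\log(q^{-H}\mathbb Eq^{L_{n_2}})\ge\beta\eta D(1/2-c_+/4)-\log D-O(1)$. The last factor is therefore at least $e^{\beta\eta D/5}$ for large $D$. So the event $B\le n_0$ contributes at most $8e^{-\beta\eta D/5}\mathbb Eg(L)$.

*The event $B>n_0$.* The binomial variable $m-B$ has mean at most $D\sqrt n$. On this event it falls below its mean by at least $\xi(2\bar D+\xi)\ge\eta^2D\sqrt n/128$. Chernoff's bound gives
$$\mathbb P(B>n_0)\le\exp(-2^{-15}\eta^4D\sqrt n).$$

For $h\le n-m$ we have $\mathbb Eg(L_m+h)\le n^h\mathbb Eg(L)$. Indeed, each of the next $h$ entries is a new maximum with probability at least $1/n$, independently of the relative order of the earlier ones. Also $\mathbb En^M\le\sum_h(nj\omega)^h/h!^2\le e^{2\sqrt{nD}}$. As $M+H\le n-m$, this event contributes at most
$$\exp\big(-2^{-15}\eta^4D\sqrt n+2\sqrt{nD}+(2D+2)\log n\big)\,\mathbb Eg(L).$$
For large $n$ and $D$, this is at most $e^{-\beta\eta D/5}\mathbb Eg(L)$. □

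**Lemma 8** (LOCALIZATION). *There is $R\lesssim1$ with the following property. Let $n$ be large, let $W$ be the window computed from items $1,\dots,k$, and let $k+2\le z\le\min(n,k+2+\sqrt n)$. For every $f\in\mathcal W$,*
$$\mathbb E[f(L);\,E_z,\ U_{z-1},U_z\in W]\ge A_f/(8n).$$

*Proof.* Write $a=U_{z-1}$ and $b=U_z$. By Lemma 6, it suffices to bound by $A_f/(8n)$ the contribution of the event that $E_z$ holds and $a$ or $b$ is outside $W$.

On this event, take an LIS $\Gamma$ and a longest increasing subsequence $\Gamma'$ ending at $i^*$, empty if $i^*=0$. Let $i\le k$ be their last common item, with $i=0$ if there is none. Put $y=U_i$ and
$$D=\frac{z-i}{\sqrt n}+\sqrt n\,(b-y),\qquad D'=\frac{z-i}{\sqrt n}+\sqrt n\,(t-y),\qquad T=\max(D,D').$$
Since $y<a<b$ and $y\le t$, we have $T>R$.

Let $h$ and $h'$ count the items of $\Gamma$ and $\Gamma'$ in $(i,k]$. Compare the score of $i^*$ with that of the last item of $\Gamma$ not exceeding $k$, or with that of $0$ if there is no such item. This gives $\ell_i+h'-c\sqrt n\,t\ge\ell_i+h-c\sqrt n\,b$, that is,
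$$h'-cD'\ge h-cD.$$
Consequently one of the following holds:

- (I) $D\ge\eta T/4$ and $h\le(c+\eta/2)D$;
- (II) $h'\ge c_-D'+\eta^2T/8$.

Indeed, if $D<\eta T/4$, then $T=D'$ and $h'\ge cD'-cD\ge c_-D'+\eta T/2$. If $D\ge\eta T/4$ and (I) fails, then $h'\ge cD'+\eta D/2$.

*Case (I).* Fix $i$ and $\omega=b-y$. They determine $D$, and $D\ge\eta R/4$. Put
$$m=n-z+i,\qquad j=z-2-k,\qquad H=\min\{\lfloor(c+\eta/2)D\rfloor,\,k-i\}+2.$$
Let $M$ be the LIS length of the items in $(k,z-1)$ with values in $(y,b)$. Let $F$ be that of the items after $z$ with values above $b$. Then $L\le\ell_i+F+M+H$. We bound the integral of $f(\ell_i+F+M+H)$ over $y<a<b$. The integral over $a$ gives a factor $\omega$.

Suppose $i\ge1$. From the $m$ items $\{1,\dots,i\}\cup\{z+1,\dots,n\}$, delete those with values in $(y,b)$. Close this gap and rescale to $[0,1]$. When $y$ is uniform on $[0,1-\omega]$, the result is a sequence of $1+\mathrm{Bin}(m-1,1-\omega)$ independent uniform variables, independent of $M$. In it, $\ell_i+F$ is the greatest length of an increasing subsequence through item $i$.

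Condition on $M$ and on the surviving indices, and apply Lemma 5 with one mark to $f(\cdot+M+H)$. The integral over $y$ has total mass $1-\omega$, and $\binom{m-1}{l-1}/l=\binom ml/m$. Hence this integral is
$$\lesssim\frac1m\mathbb E[L_Bf(L_B+M+H)]\le\frac1m\mathbb Eg(L_B+M+H),$$
where $B\sim\mathrm{Bin}(m,1-\omega)$ and $g(\ell)=(\ell+\sqrt n)f(\ell)$. Here $1/m\le(2+4D^2)/n$, because $m<n/2$ forces $D>\sqrt n/2$.

If $i=0$, there is no integral over $y$, and $F$ has the law of $L_B$. The bound is then $n^{-1/2}\mathbb Eg(L_B+M+H)$.

For large $R$, Lemma 7 applies. The contribution of (I) is therefore
$$\lesssim\mathbb Eg(L)\sum_{i=0}^k\int_0^1\Big(\frac{2+4D^2}n+\frac{\mathbf 1\{i=0\}}{\sqrt n}\Big)e^{-\beta\eta D/5}\,\mathbf 1\{D\ge\eta R/4\}\,\omega\,d\omega .$$
Since $D=(z-i)/\sqrt n+\omega\sqrt n$, the integral over $\omega$ gives a factor $\lesssim1/n$ and the sum over $i$ a factor $\lesssim\sqrt n$. By Lemma 6, the total is
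$$\lesssim e^{-\beta\eta^2R/40}\,n^{-3/2}\,\mathbb Eg(L)\lesssim e^{-\beta\eta^2R/40}A_f/n.$$

*Case (II).* Put
$$\alpha_1=\lceil(z-i)/\sqrt n\rceil,\qquad\alpha_2=\lceil\sqrt n(b-y)\rceil,\qquad\alpha_3=\lceil\sqrt n(t-y)\rceil+1.$$
Their sum satisfies $R<|\alpha|\le2T+4$, and $\alpha_1+\alpha_3\le D'+3$. The part of $\Gamma'$ after $i$ lies in the box with items in $(z-\alpha_1\sqrt n,k]$ and values in $b-\alpha_2/\sqrt n+[0,\alpha_3/\sqrt n]$. It certifies the event $G_\alpha$ that this box contains an increasing subsequence of length at least
$$c_-(\alpha_1+\alpha_3)+\eta^2|\alpha|/16-4.$$
For fixed $\alpha$, (4) gives $\mathbb P(G_\alpha\mid a,b)\lesssim e^{-\beta\eta^2|\alpha|/32}$.

Let $L^*$ be as in Lemma 5, with marks $z-1,z$. If $L\ge\ell$, then $\Gamma$ certifies $L^*\ge\ell$, and $\Gamma$ is disjoint from the part of $\Gamma'$ after $i$. Apply the BKR inequality conditionally on $a,b$. Then sum over $\ell\ge0$ with the nonnegative weights $f(\ell)-f(\ell-1)$, where $f(-1)=0$, and sum over $\alpha$. By Lemmas 5 and 6, the contribution of (II) is
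$$\lesssim\mathbb E[f(L^*);a<b]\sum_{|\alpha|>R}e^{-\beta\eta^2|\alpha|/32}\lesssim e^{-\beta\eta^2R/64}A_f/n.$$

For a suitable $R\lesssim1$, the two contributions total at most $A_f/(8n)$. □

### 3.3 Proofs of the guarantees

*Proof (for THEOREM 4).* Take $R$ from Lemma 8, and take $n_*\ge16/\theta^2$ large enough for that lemma. Put
$$r=2R/\sqrt n,\qquad Z=\mathbb Ew(L),\qquad\varrho=A_w/(nZ)\ge1/n.$$
By Lemma 2, the vector $U$ built by Algorithm 1 has density $w(L)/Z$. If a statistic $X$ changes sign when $U_{z-1}$ and $U_z$ are exchanged, the exchange property gives
$$\mathbb E[w(L)X]=\mathbb E[(w(L)-w(L-1))X;\,E_z].\tag{6}$$
Here $w(L)-w(L-1)\ge\gamma w(L)$. The window depends only on $U_1,\dots,U_k$, so (6) and Lemma 8 prove (ii).

*(i)* Apply (6) to $\psi_z-\psi_{z-1}$. This gives $\mu_z\ge\mu_{z-1}$ for all $z\ge k+2$. With $a=U_{z-1}$ and $b=U_z$, it also gives
$$\mu_z-\mu_{z-1}\ge\frac\gamma{rZ}\,\mathbb E[w(L)(b-a);\,E_z,\ a,b\in W].$$
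Put $f(\ell)=w(\ell)/(\ell+\sqrt n)$ and $\tilde f(\ell)=f(\ell+1)/(\ell+1+\sqrt n)$. Both lie in $\mathcal W$, since $n\ge16/\theta^2$.

Delete item $z$, and let $L^*$ be the greatest length of an increasing subsequence through $z-1$. It does not depend on $b$, and it equals $L-1$ on $E_z$. By Lemma 5, for $\varepsilon_0>0$,
$$\mathbb E\Big[f(L);\,E_z,\ b-a\le\frac{\varepsilon_0}{L+\sqrt n}\Big]\le\varepsilon_0\,\mathbb E\tilde f(L^*)\lesssim\varepsilon_0\frac{A_f}n.$$
Choose $\varepsilon_0\gtrsim1$ so that the left side is at most $A_f/(16n)$. Lemmas 8 and 6 then give
$$\mathbb E[w(L)(b-a);\,E_z,\ a,b\in W]\ge\frac{\varepsilon_0A_f}{16n}\gtrsim\frac{\mathbb E[(L+\sqrt n)w(L)]}{n^2}\ge\frac Z{n^{3/2}}.$$
This proves (i).

*(iii)* Let $L^x$ be the LIS length after deleting $y$, and $L^y$ the length after deleting $x$. Let $\tilde L$ be the length after deleting $y$ and replacing $U_x$ by $U_y$. We have $L\ge\max(L^x,L^y)$, with equality if $U_y<U_x$. Hence
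$$w(L)X_{xy}\ge\max(w(L^x),w(L^y))\,X_{xy}.$$
Exchanging $U_x$ and $U_y$ shows that $\mathbb E[\max(w(L^x),w(\tilde L))X_{xy}]=0$. Since $U_x$ is independent of $(L^y,\tilde L,W)$,
$$Z\,S(x,y)\ge-r\,\mathbb E|w(L^y)-w(\tilde L)|.$$

The two sequences on the right differ by $y-x-1$ exchanges of consecutive entries, in a sequence of $n-1$ independent uniform variables. Each exchange contributes at most $2\mathbb E[w(L^*);I]$, with the two exchanged entries marked. By Lemmas 5 and 6 this is $\lesssim A_w/n$, which gives the bound on $S(x,y)$.

Finally, if $X_{xy}=-1$, then $L$ exceeds the LIS length without $x$ and $y$ by at most one. This event therefore has probability at most $r^2A_w/Z=4R^2\varrho$. □

*Proof (for THEOREM 3(a)).*

**Ulam.** Suppose first that $n<n_*$. By (6) and Lemma 6, the mean position of $z$ exceeds that of $z-1$ by at least $\gamma/(4n)$. By Hoeffding's inequality, $O(n^4\theta^{-2}\log(n/\delta))\lesssim\log(n/\delta)$ samples suffice.

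Now let $n\ge n_*$, $\varepsilon=\gamma/(96C^2)$ and $s_0=\gamma\varrho/8$. Suppose $X\in\{-1,0,1\}$ equals $-1$ with probability at most $C\varrho$ and has mean at least $\mu$, where $|\mu|\le s_0$. For $0<\phi\le1$, the mean of $e^{-\phi X}$ is at most $\exp(-\phi\mu+\phi^2(2C\varrho+s_0/2))$. So the sample mean is at most $\mu-s_0/4$ with probability at most
$$\exp\Big(-\frac{Ns_0^2}{128C\varrho+32s_0}\Big),\qquad\text{where }\frac{s_0^2}{128C\varrho+32s_0}\gtrsim\frac1n .$$

For each $k$, consider the statistics computed from the true prefix $1,\dots,k$. Combine the last bound with Theorem 4, Hoeffding's inequality and a union bound over $O(n^2)$ events. With probability at least $1-\delta$, for all $k$:

1. $|\hat\mu_x-\mu_x|\le\tau/2$ for $x>k$;
2. $\hat S(z-1,z)>3s_0/4$ for $k+2\le z\le k+2+\sqrt n$;
3. $\hat S(k+1,y)>-s_0/2$ for $0\le y-k-1\le3\varepsilon C\sqrt n$.

For the third item we used that $S(k+1,y)\ge-s_0/4$ in this range.

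Assume the first $k$ choices are correct. By item 1 and the monotonicity of $\mu$, we have $k+1\in\mathcal A$, and $x-1\in\mathcal B$ for every other $x\in\mathcal A$. Each $y\in\mathcal B$ satisfies $\mu_y\le\mu_{k+1}+3\tau$, so Theorem 4(i) gives $y-k-1\le3\varepsilon C\sqrt n<\sqrt n$. In particular the algorithm does not abort.

By item 3, $\max_{y\in\mathcal B}\hat S(y,x)$ is below $s_0/2$ for $x=k+1$. By item 2, it is above $3s_0/4$ for every other $x\in\mathcal A$. Thus $x_{k+1}=k+1$, and induction finishes the proof.

**Cayley.** Let $a\ne x$. Exchanging the contents of positions $a$ and $x$ maps $\{\pi(x)=a\}$ bijectively onto $\{\pi(x)=x\}$. It splits a cycle, so it lowers the distance. The probabilities $p_a$ and $p_x$ of these events thus satisfy $p_x\ge e^\theta p_a$ and $p_x\ge1/n$.

By Chernoff's bound, position $a$ is at least as frequent as position $x$ with probability at most $\exp(-N(\sqrt{p_x}-\sqrt{p_a})^2)\le e^{-N\theta^2/(9n)}$. A union bound concludes.

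**Kendall.** We first show that $u(\sigma_0)\ge p$. Given $x<y$, split the items into the five intervals $[1,x),\{x\},(x,y),\{y\},(y,n]$. Stably sorting a list by interval puts $x$ and $y$ in their correct positions. It uses one distance-reducing adjacent exchange for each inversion of the word of interval labels. That word and the sorted list determine the original list, so
$$1\le P_{xy}(x,y)\sum_{\text{words}}e^{-\theta\,\mathrm{inv}}.$$
The sum is a product of four Gaussian binomial coefficients. Each is at most $\prod_{i\ge1}(1-e^{-\theta i})^{-1}\le e^{\pi^2/(6\theta)}$, which proves the claim.

For $x<y$, the mean of $Y_{xy}$ is at least $\gamma P\{\pi(y)=\pi(x)+1\}\ge0$. It is at least $\gamma p$ if $y=x+1$. By Hoeffding's inequality, with probability $1-\delta$ all these means are estimated with error below $\gamma p/2$. The graph then contains every edge $x\to x+1$ and no reversed edge. □

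*Proof (for THEOREM 3(b)).* Enlarging $K$, we may assume that the rule for the true distance returned $\sigma_0$. Condition on the three candidates. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may assume that all frequencies of permutations have error below $\gamma/20$. By Hoeffding's inequality, we may assume that the values of $\hat u,\hat v$ used have error below $\gamma p/8$.

*Step 1.* Every $\pi\ne\sigma_0$ has $P(\pi)\le e^{-\theta}P(\sigma_0)$. If this step returns, then $P(\sigma_0)\ge3/20$, so $\sigma_0$ is the most frequent permutation. Otherwise $\max P\le1/4$.

*Step 2.* In the Kendall and Ulam cases, putting two adjacent items in the correct order never lowers $P$. Hence $v(\sigma)\le0$ for $\sigma\ne\sigma_0$, and anything returned is correct. In the Kendall case $u(\sigma_0)\ge p$ and $v(\sigma_0)\ge\gamma p$, so this step does return.

In the Cayley case, applying the bijection from part (a) to $x$ and then to $y$ gives $P_{xy}(x,y)\ge P_{xy}(a,b)$ for all $a,b$. So $\hat u(\sigma_K)\ge p/2$ implies
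$$v(\sigma_0)\ge\gamma u(\sigma_0)\ge\gamma u(\sigma_K)\ge3\gamma p/8,$$
and then $\sigma_C=\sigma_0$ is returned.

*Step 3.* In the Ulam case, exchanging the pair in a kept sample preserves its probability and reverses its score. The scores are thus fair signs, and $\sigma_C$ is selected with probability at most $ne^{-N'\theta^2/(288n)}$.

In the Cayley case, label the items in the order of $\sigma_U$. We claim that every non-monotone $\pi$ is kept by some pair. Such a $\pi$ has an item $z$ that forms an ascent with one neighbour and a descent with the other. If exchanging the ascent changes $L$, then $z$ is on every LIS. If exchanging the descent changes $L$, the exchange creates an increasing subsequence of length $L+1$ through both entries. Dropping the entry of $z$ from it gives an LIS of $\pi$ that avoids $z$. So the two exchanges cannot both change $L$, which proves the claim.

The two monotone permutations have total mass at most $1/2$. Some pair therefore keeps each sample with probability at least $1/(2n)$. By the margin, its mean score is at least $\tanh(\theta/2)\ge\theta/3$. By the Chernoff and Hoeffding bounds, $\sigma_C$ is returned except with probability $2e^{-\Omega(N'\theta^2/n)}$. □

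**Lemma 9** (Time complexity). *Each rule uses $O(Nn^2)$ arithmetic operations, and Algorithm 2 uses $O(Nn^2\log n)$.*

*Proof.* In each round of Algorithm 1, patience sorting [1] updates the window of a sample in $O(\log n)$ operations. The $\psi_x$ cost $O(n)$ per sample. So do the $X_{yx}$, which are needed only on $\mathcal B\times\mathcal A$. The other two rules only count. Algorithm 2 computes, for each sample, $O(n^2)$ indicators and $O(n)$ distances, each in $O(n\log n)$ operations. □

## 4 Lower bounds

*Proof (for THEOREM 3(c)).* Let $P_0$ be the Ulam–Mallows model centered at the identity, so that we may take $w(\ell)=e^{\theta\ell}$. Let $P_z$ be the model whose center has $z-1$ and $z$ exchanged. By symmetry, the exchange property and (6),
$$\mathrm{KL}(P_z\|P_0)=\mathrm{KL}(P_0\|P_z)=\theta\gamma P_0(E_z)=\frac\theta Z\,\mathbb E[w(L)\operatorname{sign}(U_z-U_{z-1})].$$
By Lemma 6 we may take $z=n$. Subtracting $w(L_{n-2})$ from $w(L)$ does not change the expectation.

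Consider the last two boxes of the recording tableau. If they are not adjacent, their two orders cancel. A vertical domino contributes at most zero, and a horizontal domino below the first row contributes zero. By Cauchy–Schwarz, the expectation is at most
$$\frac{2\sinh\theta}{n!}\sum_{\nu\vdash n-2}e^{\theta\nu_1/2}d_\nu\cdot e^{\theta(\nu_1+2)/2}d_{\nu+2e_1}\le\frac{2Z\sinh\theta}{\sqrt{n(n-1)}}.$$
Hence $\mathrm{KL}(P_z\|P_0)\le2\theta\sinh\theta/(n-1)$.

For some $z$, the estimator outputs the center of $P_z$ with probability at most $\delta/(n-1)$ under $P_0$. Under $P_z$ it does so with probability at least $3/4$. The data-processing inequality gives
$$N\,\mathrm{KL}(P_z\|P_0)\ge\tfrac34\log\tfrac{n-1}\delta-\log2\ge\tfrac14\log\tfrac{n-1}\delta .\qquad□$$

**The Cayley case.** At fixed $\delta$, the Cayley row of Table 1 is optimal up to a factor $\log n$. Build a Cayley–Mallows permutation by inserting the items one at a time into cycles. Item $i$ starts a new cycle with probability $e^\theta/(e^\theta+i-1)$, independently, against $1/i$ under the uniform law. The $\chi^2$ divergence at step $i\ge2$ is at most $(e^\theta-1)^2/i$. So the KL divergence from the uniform law is at most $(e^\theta-1)^2\log n$, and Fano's inequality over all $n!$ centers gives $N=\Omega(n/\theta^2)$ for $n\ge3$.

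## 5 Conclusions and future work

At any fixed margin, aggregation over the three strongly unimodal classes has sample complexity $\Theta(n\log(n/\delta))$. This order is attained in polynomial time and without knowing the distance. The same order is the sample complexity of the Ulam–Mallows model alone.

The dependence on $\theta$ is not sharp. We have not optimized $K$, and the constants in Algorithm 1 are far from practical. It is open whether $O(\theta^{-2}n\log(n/\delta))$ samples suffice under the Ulam distance, and whether the logarithm is necessary under the Cayley distance. Our Ulam analysis also uses both directions of the equivalence in Definition 1, so it does not cover the larger class in which equidistant neighbours are unconstrained.
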